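\documentclass[aps,prx,twocolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Domain Walls as Pure Noise: A Short Proof of the Higher Nishimori Identities\\ for Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the bond energies of an Ising model at inverse temperature $\beta$ are read out with Gaussian errors of variance $1/\Delta$, the line $\beta=\Delta$ is a \textit{higher Nishimori line}. Patil, P\"utz, Trebst, Zhu and Ludwig [arXiv:2604.06324] showed that on this line the $(2k-1)^{\rm th}$ and $(2k)^{\rm th}$ moments of every posterior spin correlation agree, so that the Edwards-Anderson (EA) correlator equals the unmeasured Ising correlator. Here we prove these identities, on any finite graph, from one observation: on the domain walls of the measured configuration the posterior couplings are \textit{pure noise}, and their signs can be reversed without changing their distribution. The identities then follow in one line, with no replicas, no sum over gauges and no Gaussian integral. The same observation yields the enlarged replica symmetry, the gauge-invariant formulation, and the reflection symmetry of the dual spin moments. We recover the exact EA exponent in $2D$ and, wherever the other exponents exist, the known bounds on them. Identifying the critical point of the line with the learning tricritical point needs, as in the original work, the shape of the phase diagram as an input.
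\end{abstract}
\maketitle

\section{Introduction}
\label{SecIntro}

Gauge symmetry is the source of many of the exact results known for disordered magnets. On the Nishimori line of the random-bond Ising model (RBIM) it equates odd and even moments of spin correlations~\cite{Nishimori1981}. That line also describes Bayesian inference with a uniform prior~\cite{Iba} and optimal decoding of the toric code~\cite{Dennis}. Replacing the uniform prior by an Ising model at finite temperature, or equivalently deforming the toric code, produces a learning phase diagram in which paramagnetic, `spin glass' and ferromagnetic phases meet at a tricritical point~\cite{Putz,NahumJacobsen}.

Patil \textit{et al.}~\cite{Patil} discovered that for Gaussian measurements this phase diagram contains a second, \textit{higher} Nishimori line, along which the Edwards-Anderson (EA) correlator is known exactly. Their argument follows the replica treatment of the RBIM~\cite{Georges,LeDoussalHarris}. It adjoins a gauge copy to $R$ replicas, permutes the $R+1$ copies, fixes the gauge, and continues the resulting identities to $R\to1$. For the second moment of the two-point function they also give a replica-free derivation (their App.~C\,2). There one writes out the distribution of the measurement record, sums over all gauge transformations to cancel a partition function, expands the remaining square into two spin copies, integrates out the record, and fixes the gauge.

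Wiese, Das and Nahum~\cite{Wiese} found the same symmetry, and showed that the overlap between the measured configuration and a posterior sample is itself Ising distributed. Extensions to Potts models and to general quantum codes appear in Refs.~\cite{PatilPotts,Ebisu}. References~\cite{Wiese,Ebisu} work with replicas, and both remark that the identities can also be reached by direct manipulation without a replica limit. A related exact mapping of a spin glass with correlated disorder to the pure Ising model had been obtained by Nishimori~\cite{Nishimori2026}.

In this work we avoid the distribution of the record in proving the moment identities. That distribution is complicated only because the measured configuration $s$ has been summed over. At \textit{fixed} $s$ the bonds are independent, and the higher Nishimori symmetry can be checked on a single bond.

The tools we use are not new. Replacing the true configuration by a posterior sample is the standard Bayesian form of the Nishimori identity~\cite{Iba,ZK}. Gauging by the true configuration is familiar from coding theory~\cite{RU}. For the present model it was used by Sun \textit{et al.}~\cite{Sun}, whose Eq.~(10) absorbs the signs into the noise and so maps mismatched inference to a correlated RBIM. What we add is the observation that at $\beta=\Delta$ this change of variables maps the couplings, in distribution, \textit{to themselves} for every $s$, and that this fact already proves the theorem.

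\subsection*{Summary of results}

\subsubsection*{The higher Nishimori identities}

After the measurement, the spins are described by an Ising model with random couplings $J_e$, partition function $Z(J)$ and expectation values $\av{\cdots}_J$ (see Sec.~\ref{SecSetup}). An overbar denotes the measurement average, $\av{\cdots}_\beta$ refers to the unmeasured model, and $\sigma_A=\prod_{i\in A}\sigma_i$. The main result of Ref.~\cite{Patil}, stated without a replica limit, reads as follows.

\medskip
\noindent\textbf{Theorem.} \textit{Consider Gaussian bond measurements on any finite graph, with $\beta=\Delta>0$.}

\textit{(i) For every set of sites $A$ and every integer $k\ge1$,}
\begin{equation}
\ov{\av{\sigma_A}_J^{2k-1}}=\ov{\av{\sigma_A}_J^{2k}},\qquad
\ov{\av{\sigma_A}_J^{2}}=\av{\sigma_A}_\beta .
\label{EqMain}
\end{equation}

\textit{(ii) Let $\sigma^{(1)},\dots,\sigma^{(R)}$ be independent posterior samples for a common record, and let $\sigma^{(0)}$ be the all-plus configuration. The measurement-averaged joint law of the overlaps $\sigma^{(a)}_i\sigma^{(b)}_i$ is invariant under all permutations of the $R+1$ labels. Also, every gauge-invariant function $F(J)\ge0$ obeys}
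\begin{equation}
\ov{F(J)}=\frac{\int dJ\,g(J)\,Z(J)^2F(J)}{\int dJ\,g(J)\,Z(J)^2},
\label{EqZsquared}
\end{equation}
\textit{where $g$ is the density of independent centered Gaussians of variance $\beta$.}

\textit{(iii) Let $J^L$ be $J$ with its signs reversed on a set of bonds $L$, and let $\av{\mu_L}_J=Z(J^L)/Z(J)$ be the dual spin correlation. For every real $q$,}
\begin{equation}
\ov{\av{\mu_L}_J^{q}}=\ov{\av{\mu_L}_J^{2-q}},\qquad
\ov{\av{\mu_L}_J}=\av{\mu_L}_\beta .
\label{EqDual}
\end{equation}

The central statement is (i). Its proof consists of the short argument in Sec.~\ref{SecWalls} and the single line~\eqref{EqOneLine}.

\subsubsection*{Critical exponents and scope}

On the square lattice at $\beta=\Delta=\beta_c$, the Theorem and the known Ising asymptotics give an EA correlator decaying as $|i-j|^{-1/4}$. They also give all the bounds of Ref.~\cite{Patil} on the spin and dual spin exponents, whenever these exponents exist (Table~\ref{Tab}). One of the dual bounds comes out slightly sharper. Given the shape of the phase diagram, which Ref.~\cite{Patil} also takes as an input, the point $\beta=\Delta=\beta_c$ is the learning tricritical point.

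Reference~\cite{Patil} contains further conclusions that rest on renormalization group (RG) assumptions or numerics. These are the emergence of the symmetry for its binary measurement protocol, the bound $c_{\rm eff}>1/2$, and the pattern of RG flows in general dimension. They are separate from the Theorem, and we do not prove them.

Section~\ref{SecSetup} defines the model. Section~\ref{SecSymmetry} establishes the domain-wall symmetry and part (ii). Section~\ref{SecExact} proves parts (i) and (iii) and extracts the exponents. Section~\ref{SecD} treats general dimension and the location of the transition.

\section{The Setup}
\label{SecSetup}

Fix a finite graph with $N_b$ bonds, and let $\Omega$ be its set of spin configurations $\sigma_i=\pm1$. We allow some sites to be pinned to $+1$, so free, periodic and plus boundary conditions are all covered. Under sitewise multiplication $\Omega$ is a group whose identity is the all-plus configuration $\one$. For a bond $e=\langle ij\rangle$ we write $\sigma_e=\sigma_i\sigma_j$. Real couplings $J=\{J_e\}$ define the Gibbs distribution
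\begin{equation}
P_J(\sigma)=\frac{e^{\sum_eJ_e\sigma_e}}{Z(J)},\qquad
Z(J)=\sum_{\sigma\in\Omega}e^{\sum_eJ_e\sigma_e},
\end{equation}
with expectation values $\av{\cdots}_J$. The unmeasured model has $J_e=\beta$ on all bonds.

A gauge transformation by $\tau\in\Omega$ sends $J$ to the couplings $(\tau J)_e=\tau_eJ_e$. Substituting $\sigma\to\tau\sigma$ gives $Z(\tau J)=Z(J)$ and
\begin{equation}
P_{\tau J}(\sigma)=P_J(\tau\sigma),\qquad
\av{\sigma_A}_{\tau J}=\tau_A\av{\sigma_A}_J .
\label{EqGauge}
\end{equation}
We call $F$ gauge invariant if $F(\tau J)=F(J)$ for all $\tau\in\Omega$.

Now draw a configuration $s$ from $P_\beta$ and record
\begin{equation}
m_e=s_e+z_e/\sqrt{\Delta}
\end{equation}
on each bond, where the $z_e$ are standard Gaussians, independent of each other and of $s$. By Bayes' rule, the probability that $s=\sigma$ given the record is proportional to $\exp\sum_e[\beta\sigma_e-\frac{\Delta}{2}(m_e-\sigma_e)^2]$. Since $\sigma_e^2=1$, this posterior is $P_J$ with
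\begin{equation}
J_e=\beta+\Delta m_e=\beta+\Delta s_e+\sqrt{\Delta}\,z_e .
\label{EqJ}
\end{equation}
Knowing $J$ is the same as knowing the record. Thus $s$ has law $P_J$ given $J$, which means that
\begin{equation}
\ov{h(s,J)}=\ov{\av{h(\sigma,J)}_J}
\label{EqBayes}
\end{equation}
for any bounded or non-negative function $h$. Here the overbar averages over $s$ and $z$.

The quantum problem of Refs.~\cite{Putz,Patil} has the same statistics. The Rokhsar-Kivelson state, which is dual to the deformed toric code in $2D$, has amplitudes $\sqrt{P_\beta(\sigma)}$. The Gaussian Kraus operator multiplies each amplitude by the square root of the likelihood of the record. Born's rule therefore produces the record above, and diagonal observables take the values $\av{\cdots}_J$ after the measurement.

\section{The Higher Nishimori Line: Domain Walls and Enlarged Symmetry}
\label{SecSymmetry}

\subsection{Reversing the Couplings on Domain Walls}
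\label{SecWalls}

Set $\beta=\Delta$ and condition on $s$. The couplings~\eqref{EqJ} are then independent, with
\begin{equation}
J_e=\begin{cases}
2\beta+\sqrt{\beta}\,z_e & \text{if } s_e=+1,\\[2pt]
\sqrt{\beta}\,z_e & \text{if } s_e=-1.
\end{cases}
\label{EqCases}
\end{equation}
The gauge transformation $J\to sJ$ leaves the bonds of the first kind alone. It reverses those of the second kind, the domain walls of $s$, where $J_e$ is symmetric noise. It therefore preserves the conditional law of $J$, and
\begin{equation}
\boxed{\;(s,J)\ \text{and}\ (s,sJ)\ \text{have the same law.}\;}
\label{EqKey}
\end{equation}
Part (i) needs nothing more, and a reader interested only in the moment identities can go directly to Sec.~\ref{SecMoments}.

\subsection{Permutation Symmetry}

We now show that Eq.~\eqref{EqKey} is the exchange of replicas $0$ and $1$. Since $s$ has law $P_J$ given $J$, we may take $\sigma^{(1)}=s$ and draw $\sigma^{(2)},\dots,\sigma^{(R)}$ independently from $P_J$. By Eq.~\eqref{EqGauge}, given $(s,J)$ the configurations $s\sigma^{(2)},\dots,s\sigma^{(R)}$ are independent samples from $P_{sJ}$. By Eq.~\eqref{EqKey}, the lists
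\begin{equation*}
(\one,s,\sigma^{(2)},\dots,\sigma^{(R)}),\qquad
(\one,s,s\sigma^{(2)},\dots,s\sigma^{(R)})
\end{equation*}
thus have the same law. Multiplying every entry of the second list by $s$ changes no overlap and gives $(s,\one,\sigma^{(2)},\dots,\sigma^{(R)})$. Hence the law of the overlaps is invariant under $0\leftrightarrow1$. It is evidently invariant under permutations of $1,\dots,R$, and together these generate $S_{R+1}$.

In particular, $\sigma^{(1)}\sigma^{(2)}$ has the law of $\sigma^{(0)}\sigma^{(1)}=s$. This is the Ising distribution of the overlap found in Ref.~\cite{Wiese}.

\subsection{Gauge-Invariant Formulation}

Equation~\eqref{EqZsquared} is a statement about the density of $J$, so here we need that density. By Eq.~\eqref{EqCases}, $J_e$ has conditional mean $\beta(1+s_e)$. Using $(1+s_e)^2=2(1+s_e)$, the conditional density of $J$ is $g(J)\exp\sum_e(1+s_e)(J_e-\beta)$. Multiplying by $P_\beta(s)$ and summing over $s$ gives
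\begin{align}
p(J)&=C\,g(J)\,e^{\sum_eJ_e}Z(J)\nonumber\\
&=C\,g(J)\,Z(J)^2P_J(\one),
\label{EqDensity}
\end{align}
with $C=e^{-\beta N_b}/Z(\beta)$. For gauge-invariant $F\ge0$ we obtain
\begin{align}
C\!\int\! dJ\,g\,Z^2F&=\ov{F(J)/P_J(\one)}\nonumber\\
&=\ov{F(J)/P_J(s)}=|\Omega|\,\ov{F(J)} .
\end{align}
The second equality is Eq.~\eqref{EqKey} with $P_{sJ}(\one)=P_J(s)$, and the third is Eq.~\eqref{EqBayes}. Dividing by the same relation for $F=1$ proves Eq.~\eqref{EqZsquared} and completes part (ii).

To compare with Ref.~\cite{Patil}, note that for integer $n\geq 1$
\begin{equation*}
\int\! dJ\,g\,Z^n=\sum_{\sigma^{(1)},\dots,\sigma^{(n)}}
\exp\Big\{\frac{\beta}{2}\sum_e\Big(\sum_{a=1}^n\sigma_e^{(a)}\Big)^2\Big\}.
\end{equation*}
This is their gauge-invariant replica theory, and Eq.~\eqref{EqZsquared} is the precise meaning of its limit $n\to2$.

\section{Exact Results for Moments and Exponents}
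\label{SecExact}

\subsection{Odd and Even Moments of Spin Correlations}
\label{SecMoments}

Write $M=\av{\sigma_A}_J$. By Eq.~\eqref{EqGauge}, the substitution $J\to sJ$ turns $M$ into $s_AM$. Applying first Eq.~\eqref{EqKey} and then Eq.~\eqref{EqBayes}, we find
\begin{equation}
\boxed{\;\ov{M^{2k-1}}=\ov{s_A\,M^{2k-1}}=\ov{M^{2k}}.\;}
\label{EqOneLine}
\end{equation}
Equation~\eqref{EqBayes} also gives $\ov{M}=\ov{s_A}=\av{\sigma_A}_\beta$, so the case $k=1$ reads $\ov{M^2}=\av{\sigma_A}_\beta$. This proves part (i).

To extract the exponent, take growing boxes in the square lattice at $\beta_c=\frac12\ln(1+\sqrt2)$. The unmeasured two-point function converges, and its limit is asymptotic to $a|i-j|^{-1/4}$ for a constant $a>0$~\cite{McCoyWu,CHI}. Equation~\eqref{EqMain} holds in every box, so the EA correlator converges to the same limit, and
\begin{equation}
\ov{\av{\sigma_i\sigma_j}_J^2}=\av{\sigma_i\sigma_j}_{\beta_c}\sim\frac{a}{|i-j|^{1/4}}
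\label{EqEA}
\end{equation}
at $\beta=\Delta=\beta_c$.

\subsection{Bounds on the Other Moments}
\label{SecBounds}

Let $M=\av{\sigma_i\sigma_j}_J$ and $G=\av{\sigma_i\sigma_j}_\beta=\ov{M^2}$. Jensen's inequality for the variable $M^2$, together with $M^2\le|M|$, gives
\begin{gather}
\ov{|M|^q}\ge G^{q/2}\quad(q\ge2),\qquad G\le\ov{|M|}\le G^{1/2},\nonumber\\
\ov{\ln|M|}\le\tfrac12\ln G .
\label{EqJensen}
\end{gather}
These hold in every finite volume and hence in any limit.

As in Ref.~\cite{Patil}, define the critical exponents at large $r=|i-j|$, when they exist, by $\ov{M^q}=r^{-2X_q+o(1)}$, $\ov{|M|^q}=r^{-2\tilde X_q+o(1)}$ and $\ov{\ln|M|}=-[2\tilde X_{\rm typ}+o(1)]\ln r$. Inserting Eq.~\eqref{EqEA} into Eqs.~\eqref{EqOneLine} and~\eqref{EqJensen} yields the first five rows of Table~\ref{Tab}.

\begin{table}[t]
\caption{\textbf{Exponents on the square lattice at $\beta=\Delta=\beta_c$.} The values of $X_1$, $X_2$, $\eta_1$ and $\eta_2$ are unconditional. The other entries hold whenever the exponents exist.}
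\label{Tab}
\begin{ruledtabular}
\begin{tabular}{ll}
quantity & exponent\\ \hline
first and second moments & $X_1=X_2=1/8$\\
higher moments & $X_{2k-1}=X_{2k}\le k/8$\\
first absolute moment & $1/16\le\tilde X_1\le1/8$\\
absolute moments, $q\ge2$ & $\tilde X_q\le q/16$\\
typical correlation & $\tilde X_{\rm typ}\ge1/16$\\ \hline
first and second dual moments & $\eta_1=1/8,\ \ \eta_2=0$\\
dual moments, real $q$ & $\eta_q=\eta_{2-q}$\\
dual moments, $q>2$ & $\eta_q\le-(q-2)/8$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{Moments of Dual Spin Correlations}
\label{SecDual}

Once Eq.~\eqref{EqZsquared} is available, we conclude with the reflection argument of Merz and Chalker~\cite{MerzChalker}, as does Ref.~\cite{Patil}. The ratio $\av{\mu_L}_J=Z(J^L)/Z(J)$ is positive and gauge invariant, so
\begin{equation}
\ov{\av{\mu_L}_J^q}=\frac{\int dJ\,g(J)\,Z(J^L)^q\,Z(J)^{2-q}}{\int dJ\,g(J)\,Z(J)^2}.
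\end{equation}
The integrals converge because $|\ln Z(J)|$ grows at most linearly in $J$. The substitution $J\to J^L$ preserves $g$ and exchanges $q$ with $2-q$, which is the first claim in Eq.~\eqref{EqDual}.

For the second claim, let $\epsilon_e=-1$ on $L$ and $\epsilon_e=+1$ elsewhere. Equation~\eqref{EqDensity} gives
\begin{align}
\ov{\av{\mu_L}_J}&=C\sum_\sigma\int dJ\,g(J)\,e^{\sum_eJ_e(1+\epsilon_e\sigma_e)}\nonumber\\
&=C\sum_\sigma e^{\beta\sum_e(1+\epsilon_e\sigma_e)}=\av{\mu_L}_\beta .
\end{align}
This proves part (iii) and completes the proof of the Theorem.

Setting $q=2$ shows that the second dual moment equals $1$ exactly. For $q>2$, H\"older's inequality $(\ov{Y^2})^{q-1}\le(\ov{Y})^{q-2}\,\ov{Y^q}$ with $Y=\av{\mu_L}_J$ then gives
\begin{equation}
\ov{\av{\mu_L}_J^q}\ge\av{\mu_L}_\beta^{-(q-2)} .
\label{EqHolder}
\end{equation}

On the square lattice with free boundary conditions, let $L$ be the set of bonds crossed by a dual path between two plaquettes at distance $r$. By Kramers-Wannier duality, $\av{\mu_L}_{\beta_c}$ is the critical two-point function on the dual lattice~\cite{KadanoffCeva}, and so decays as $r^{-1/4}$ in infinite volume. Writing $\ov{\av{\mu_L}_J^q}=r^{-2\eta_q+o(1)}$, we obtain the last three rows of Table~\ref{Tab} from Eqs.~\eqref{EqDual} and~\eqref{EqHolder}. The final row sharpens the bound $\eta_q\le0$ of Ref.~\cite{Patil}. Since $\eta_0=\eta_2=0$ and $\eta_1=1/8$, the spectrum is not linear in $q$.

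\section{The Learning Transition in \texorpdfstring{$D\ge2$}{D>=2} Dimensions}
\label{SecD}

The Theorem holds on every finite graph, and in particular on boxes in $\mathbb{Z}^D$. With free or plus boundary conditions the unmeasured correlations converge as the box grows~\cite{FV}. Along the whole line $\beta=\Delta$, the infinite-volume EA correlator therefore exists and \textit{equals} the Ising two-point function. It has the same correlation length, critical exponent and logarithmic corrections, and the same critical point $\beta_c^{(D)}$. The bounds~\eqref{EqJensen} are also valid in every $D$.

To relate this critical point to the learning transition, one needs information away from the line. Reference~\cite{Patil} takes it from the phase diagram of Refs.~\cite{Putz,NahumJacobsen}, which rests on numerics and RG arguments. We state the required input as a hypothesis, which we do not prove.

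\begin{itemize}
\item[(H)] At $\beta=\beta_c^{(D)}$ there is a threshold $\Delta_*$ with the following property as $|i-j|\to\infty$. For $\Delta<\Delta_*$ the EA correlator is $o(\av{\sigma_i\sigma_j}_\beta)$, and for $\Delta>\Delta_*$ it stays bounded away from zero.
\end{itemize}

In $2D$, the first regime is the flow to the unmeasured Ising point, where the EA correlator decays as $|i-j|^{-1/2}$, and $\Delta_*$ marks the tricritical point.

At $\Delta=\beta_c^{(D)}$ the EA correlator equals the critical Ising two-point function, which is positive and tends to zero for every $D\ge2$~\cite{McCoyWu,ADS}. This value of $\Delta$ therefore lies in neither regime, and (H) implies
\begin{equation}
\Delta_*=\beta_c^{(D)} .
\end{equation}
Under (H), the learning tricritical point is thus the critical point of the higher Nishimori line.

\section{Discussion and Outlook}

The condition $\beta=\Delta$ has a local meaning. On a domain wall, the prior favors alignment with strength $\beta$, while the measurement opposes it with mean strength $\Delta$. On the higher Nishimori line the two cancel, and the sign of the remaining coupling is a fair coin. The extra replica of Refs.~\cite{Patil,Wiese} is the all-plus configuration, and reversing these coins exchanges it with the measured configuration.

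The proofs of part (i) and of the permutation symmetry use the Gaussian law only through its evenness on domain walls. They therefore apply to any independent bond measurement whose posterior coupling is symmetrically distributed when $s_e=-1$. For example, let $m_e=\pm1$ be a fair coin when $s_e=-1$, and let it have probability $e^{Km_e}/(2\cosh K)$ when $s_e=+1$. Then $J_e=\beta+\frac12(Km_e-\ln\cosh K)$, and Eq.~\eqref{EqKey} holds when $\cosh K=e^{2\beta}$. The existence of special non-Gaussian protocols, and a criterion for them in the replica formalism, are due to Ref.~\cite{Wiese}; compare also Ref.~\cite{Nishimori2026}.

For the symmetric binary protocol of Refs.~\cite{Putz,Patil}, of strength $\tilde\gamma$, the coupling on a domain wall takes the values $\beta\pm\tilde\gamma$. Its law is not even for any $\beta>0$, so Eq.~\eqref{EqKey} fails on the lattice. Simulations indicate that the symmetry returns at long distances~\cite{Patil,Wiese}. Proving this, or proving hypothesis (H), would require estimates beyond the exact identities given here.

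\end{document}
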